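# The Size of Extended Bayesian Networks for Full Conditional Probabilities: Degrees, Coefficients, and Layer Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the size of extended Bayesian networks, whose entries are ratios of polynomials in an infinitesimal. Cozman proposed them to specify full conditional probabilities on finite spaces. For two independent variables with $m$ values each, and $m$ large, the degree needed in the worst case lies between $3.209^m$ and $m\cdot 3.375^m$, although the joint distribution has at most $m^2$ layers. Writing exponents in binary does not remove the difficulty: some joint distribution whose probabilities are fractions with denominators at most $m^2+1$ can be specified with integer polynomials, but only if a coefficient has at least $3.209^m$ bits. For every graph with $n$ nonconstant variables, $d$ free parameters and tables of at most $t$ entries, the logarithm of the worst-case degree is $(d/2)\log n$, up to an additive error $O(d\log t)$.

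*Keywords:* Full conditional probabilities, Bayesian networks, Infinitesimals, Independence concepts, Lower bounds

## 1. Introduction

A standard Bayesian network specifies a probability measure through a directed acyclic graph and one table of conditional probabilities per node. The specification is economical. It has no more free parameters than the joint distribution, and each entry is a conditional probability that can be read from that distribution.

A full conditional probability also allows conditioning on possible events of probability zero. Such conditioning is needed in game theory [11, 14, 15] and in the theory of coherent probabilities [4]. Local tables and judgments of independence no longer determine the joint distribution. Cozman [5, Section 5.2] therefore proposed *extended* Bayesian networks, in which each entry is a ratio of polynomials in $\epsilon$ and the joint full distribution is the limit as $\epsilon\to0$. His elicitation method attaches $\epsilon^i$ to the $i$th layer of each local distribution, so it produces polynomials of small degree.

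We ask how small the polynomials can be kept if one wants to reach every distribution that the graph can specify. All variables are finite and logically independent. We obtain three results.

- For two independent variables with $m$ values each, the worst-case degree is exponential in $m$. The base is at least $e^{4\mathsf C/\pi}=3.2099\ldots$, where $\mathsf C$ is Catalan's constant, and at most $27/8=3.375$.
- The same lower bound holds for the *number of bits* in a coefficient, when the polynomials have integer coefficients. Such a network can be exponentially longer than the joint table it specifies, even if its polynomials are stored sparsely.
- For every graph with $n$ nodes, $d$ free parameters and tables of bounded size, the worst-case degree is $n^{d/2}$, up to a factor $2^{O(d)}$.

These bounds also concern concepts of independence that require layer numbers to add: meeting that requirement may take exponentially many hidden layers.

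Section 2 gives definitions and reviews related work. Section 3 proves the upper bounds. Section 4 constructs the example with two variables, and Section 5 treats arbitrary graphs.

## 2. Background on extended Bayesian networks

We write $\log$ for the logarithm in base two.

### 2.1. Layers and independence

A full conditional probability on a finite set $\Omega$ is given by an ordered partition of $\Omega$ into *layers* $L_0,\dots,L_K$, with a positive probability measure $\mathbb P_i$ on each $L_i$. The *layer number* $\circ(B)$ of a nonempty event is the index of the first layer that meets $B$, and $\mathbb P(A|B)=\mathbb P_{\circ(B)}(A|B)$.

Variables $X$ and $Y$ are *kr-independent* if all pairs $(x,y)$ are possible and their joint full distribution is a limit of positive product measures [14]. They are then also *h-independent*: conditioning on $X$ does not change the full distribution of $Y$, and vice versa. They are *fully independent* if they are h-independent and
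$$\circ(x,y)=\circ(x)+\circ(y)\quad\text{for all }x,y. \tag{1}$$
They are *layer independent* if (1) holds and they are independent under every $\mathbb P_i$ [5]. The layers here are those of the underlying space, which may be larger than $\Omega_X\times\Omega_Y$.

### 2.2. Extended networks

Let $G$ be a directed acyclic graph on variables $X_1,\dots,X_n$, each with at least two values, and let $\Omega$ be the product of their ranges. An *entry* $p=(i,u,x)$ consists of a node $i$, a configuration $u$ of its parents, and a value $x$ of $X_i$. If $X_i$ has $m_i$ values and $q_i$ parent configurations, put
$$d=\sum_i(m_i-1)q_i,\qquad t=\max_i m_iq_i .$$

An *extended network* assigns to each entry a ratio of real polynomials $\mathbb P_\epsilon(x|u)$. These ratios are positive for small $\epsilon>0$ and sum to one over $x$. Their products define a measure $\mathbb P_\epsilon$ on $\Omega$, and the network *specifies*
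$$\mathbb P(A|B)=\lim_{\epsilon\to0}\mathbb P_\epsilon(A|B).$$
We often give a table by positive weights, to be normalized.

The *degree* of a network is the largest degree of its polynomials. Let $D(G)$ be the least integer such that every full conditional probability specified by a network on $G$ is specified by one of degree at most $D(G)$. Write $D_m$ for $D(G)$ when $G$ has two nodes with $m$ values each and no edge.

Each entry behaves as $c_p\epsilon^{a_p}(1+o(1))$, with an integer *order* $a_p\ge0$ and a *leading coefficient* $c_p>0$. For $\omega\in\Omega$, let $\kappa(\omega)$ be the sum of the orders of the $n$ entries that agree with $\omega$. Let $c(\omega)$ be the product of their leading coefficients.

**Lemma 1.**

1. *No order exceeds the degree of the network.*
2. *The entry $(i,u,x)$ has order zero if and only if $\mathbb P(x|u)>0$.*
3. *Two networks specify the same $\mathbb P$ if and only if their functions $\kappa$ induce the same weak order on $\Omega$, and their ratios $c(\omega)/c(\omega')$ agree whenever $\kappa(\omega)=\kappa(\omega')$.*

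*Proof.* An order is at most the multiplicity of zero as a root of the numerator. The second statement holds because each entry tends to $\mathbb P(x|u)$. For the third, note that $\mathbb P(\cdot|B)$ is concentrated on the minimizers of $\kappa$ in $B$, and is proportional to $c$ there. This gives sufficiency, and events $B$ with two points give necessity. □

Networks with two nodes and no edge specify exactly the kr-independent distributions. One direction is immediate. The other follows from a familiar argument (compare [14, 15]), which we recall.

Take a sequence of approximating product measures, and let $v^k$ list the negative natural logarithms of the marginal probabilities of its $k$th term. Let $V$ be the rational subspace of vectors whose sums $v_x+v_y$ are constant on each layer. Differences of these sums within a layer converge, so the component of $v^k$ orthogonal to $V$ tends to some $v$. Differences across layers diverge, so for large $k$ the component in $V$ orders the pairs as their layers do. Some integer vector $a\in V$ then does the same, and the weights $e^{-v_x}\epsilon^{a_x}$ and $e^{-v_y}\epsilon^{a_y}$ specify $\mathbb P$.

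**Example 1.** Give $x_i$ weight $\epsilon^{a_i}$ and $y_i$ weight $\epsilon^{b_i}$, for $0\le i<m$, where
$$a_0=b_0=0,\qquad a_{i+1}=a_i+b_i+1,\qquad b_{i+1}=a_{i+1}+b_i+1.$$
Any network for this distribution has $\kappa(x_{i+1},y_0)>\kappa(x_i,y_i)$ and $\kappa(x_0,y_{i+1})>\kappa(x_{i+1},y_i)$. Its degree is therefore at least $b_{m-1}=F_{2m}-1$, where $F_j$ is the $j$th Fibonacci number. This bound has base $2.618\ldots$ □

### 2.3. Related bounds

Lemma 1 turns our question into one about integers that represent an additive order. Fishburn and Roberts [9] studied finite additive orders whose ties determine the representation up to scale. Fibonacci recursions such as the one in Example 1 are familiar in that literature [8]. Orders of sums $a_i+b_j$ without ties are counted by Araujo et al. [2].

In optimization, Frank and Tardos [10] replace a linear objective by an equivalent one with bounded integer weights. Eisenbrand et al. [7] give upper and lower bounds for linear and separable convex objectives. For two variables, the usual argument through Hadamard's inequality gives an upper bound with base $4$. We know of no earlier bounds on $D_m$ with bases better than $2.618\ldots$ and $4$.

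For binary variables without edges, the growth $n^{n/2}$ goes back to work on threshold gates by Håstad [12] and by Alon and Vũ [1]. Section 5 builds on their result to cover all graphs. The equations in Section 4 are those of electrical networks and squared rectangles [3, 13]. It is classical that they have large determinants on a grid. Our task there is to prevent the determinant from cancelling as a common factor.

We use three known facts.

**Fact A** (Csikvári and Szegedy [6, Theorem 1.1]). For a graph with $e$ edges and $\rho\in[0,1)$, there is a positive definite matrix indexed by the vertices, with ones on the diagonal and $\rho$ at every edge, whose determinant is at least $(1-\rho^2)^e$.

**Fact B** (Alon and Vũ [1]). There is a constant $c_0$ such that, for every $N\ge1$, some invertible $N\times N$ matrix of zeros and ones has an inverse with an entry of absolute value at least $N^{N/2}2^{-c_0N}$.

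**Fact C** (the spanning tree constant of the square lattice; see [17]).
$$\frac1\pi\int_0^\pi\operatorname{arccosh}(2-\cos\phi)\,d\phi=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\ln(4-2\cos\phi-2\cos\psi)\,d\psi\,d\phi=\frac{4\mathsf C}{\pi}.$$

We put $\gamma_0=e^{4\mathsf C/\pi}=3.2099\ldots$

## 3. Upper bounds on the degree

The first bound below follows the usual argument with extreme rays. The second uses Fact A, which Csikvári and Szegedy connect with McKay's bound on spanning trees [16].

**Theorem 1.** *For every $G$, we have $D(G)\le d\,(2n)^{(d-1)/2}$. For $m\ge3$, we have $D_m\le(2m-2)(27/8)^{m-1}$.*

*Proof.* Take a network on $G$. For each $(i,u)$, fix one entry of order zero. The other orders form a vector $a\in\mathbb Z^d$. Call *test forms* the $d$ coordinates and all differences $\kappa(\omega)-\kappa(\omega')$, regarded as linear forms in this vector. Let $\Delta$ be the largest absolute value of a minor of size $d-1$ in their coefficient matrix.

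Consider the cone of vectors $v$ such that, for every test form $f$,
$$f(v)=0\ \text{ if }f(a)=0,\qquad f(v)\ge0\ \text{ if }f(a)>0 .$$
It contains $a$ and lies in the nonnegative orthant. Thus $a$ is a positive combination of at most $d$ generators of extreme rays. Each generator is annihilated by $d-1$ independent test forms. By Cramer's rule, it can be scaled to have integer coordinates in $[0,\Delta]$.

The sum $a'$ of these scaled generators gives every test form the same sign as $a$ does. Use the weights $c_p\epsilon^{a'_p}$, keeping order zero at the fixed entries. The entries of order zero are the same as before, so each normalizing sum has constant term one. The leading coefficients are therefore unchanged, and by Lemma 1 so is $\mathbb P$. Hence
$$D(G)\le d\Delta .$$
Each test form has at most $2n$ nonzero coefficients, all equal to $\pm1$. Hadamard's inequality gives the first bound.

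For two variables, $d=2m-2$. Write a square submatrix of size $2m-3$ as $[M_X\ M_Y]$, according to the variable that owns each column. The matrix $M_X$ has $v\in\{m-2,m-1\}$ columns, and each row has at most one $+1$ and at most one $-1$.

Join two columns of $M_X$ when some row is nonzero in both. Fact A, with $\rho=1/3$, gives a matrix $S$ with $\det S\ge(8/9)^{2m-2}$. Each row $w$ of $M_X$ satisfies $wSw^{\mathsf T}\le4/3$, so
$$\operatorname{tr}(M_X^{\mathsf T}M_XS)\le\tfrac43(2m-3).$$
The eigenvalues of $M_X^{\mathsf T}M_XS$ are nonnegative. The inequality between arithmetic and geometric means yields
$$\det(M_X^{\mathsf T}M_X)\det S\le\left(\frac83\cdot\frac{m-3/2}{v}\right)^{v}\le\left(\frac83\right)^{m-1},$$
where for $v=m-2$ we used $(1+1/(2v))^v<8/3$.

Thus $\det(M_X^{\mathsf T}M_X)\le(27/8)^{m-1}$, and likewise for $M_Y$. By Fischer's inequality, $(\det[M_X\ M_Y])^2$ is at most the product of these two determinants. So $\Delta\le(27/8)^{m-1}$. □

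## 4. The cost of two independent variables

In this section a network has two nodes and no edge, unless another graph is named.

**Theorem 2.** *Let $1<\gamma<\gamma_0$. For all sufficiently large $m$, there is a joint full distribution of two kr-independent variables, with $m$ values each, such that:*

1. *every $\mathbb P(A|B)$ is a fraction with denominator at most $m^2+1$;*
2. *every network that specifies it has degree at least $\gamma^m$;*
3. *some network with integer polynomials specifies it, and every such network has a coefficient with at least $\gamma^m$ binary digits.*

### 4.1. Rigid pairs

Let $a=(a_x)$ and $b=(b_y)$ be integer vectors with distinguished coordinates $a_{x_0}=b_{y_0}=0$. Coordinates may be negative or repeated. A *tie* is an equation
$$a_x+b_y=a_{x'}+b_{y'}$$
that these vectors satisfy. The pair $(a,b)$ is *rigid* if every real pair that vanishes at $x_0,y_0$ and satisfies all these ties is a multiple of $(a,b)$.

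**Proposition 1.** *Let $1<\gamma<\gamma_0$. For all sufficiently large $m$, there is a rigid pair of vectors of length $m$ such that the coordinates of $a$ have greatest common divisor one and $\max_x|a_x|\ge\gamma^m$.*

We will use ties on a long strip to compute a linear map with a large determinant, and then add a few ties that leave only one line of solutions. The next lemma chooses those last ties so that no common factor appears. Removing common factors by small shifts is a standard device in computer algebra; see [18].

**Lemma 2.** *Fix $r\ge2$ and $\rho>1$. Let $L$ be sufficiently large, and put $q=\lceil L/\sqrt{\log L}\rceil$. Let $T$ be a symmetric integer $r\times r$ matrix with eigenvalues in $[\rho^L,6^L]$. There are positive integers $z_1,\dots,z_{r-1}\le q4^q$ with the following property. If $M$ is obtained from $T$ by subtracting $z_j$ at each position $(j,j+1)$, then the maximal minors of the first $r-1$ rows of $M$ have greatest common divisor one, and $\det M\ge\frac12\det T$.*

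*Proof.* For any choice in the stated range, the operator norm of $M-T$ is at most $q4^q=2^{o(L)}$. Hence $\det M/\det T\to1$ uniformly, and $v^{\mathsf T}Mv>0$ for $v\ne0$ when $L$ is large. In particular, each leading principal minor $\delta_j$ of $M$ satisfies
$$0<|\delta_j|\le(2\cdot6^L)^r .$$

We choose the $z_j$ in order, so that the upper left $j\times(j+1)$ submatrix has rank $j$ modulo every prime. Suppose this is done up to $j-1$. The upper left $j\times j$ submatrix $Q$ and its determinant $\delta_j$ are now fixed. Primes that do not divide $\delta_j$ impose no condition on $z_j$.

Let $p$ be a prime dividing $\delta_j$. The first $j-1$ rows of $Q$ are independent modulo $p$. So the left kernel of $Q$ modulo $p$ is spanned by one vector, whose last coordinate is nonzero. We need that vector not to annihilate the next column. This excludes exactly one residue of $z_j$ modulo $p$.

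Let $\Pi\le4^q$ be the product of the primes up to $q$. By the Chinese remainder theorem, some $z\in[1,\Pi]$ avoids the excluded residues for all these primes. So do the $q$ numbers
$$z,\ z+\Pi,\ \dots,\ z+(q-1)\Pi .$$
Each prime larger than $q$ excludes at most one of them. The number of such primes dividing $\delta_j$ is at most $\log|\delta_j|/\log q=O(L/\log L)$, which is less than $q$. A choice for $z_j$ remains. The case $j=r-1$ gives the lemma. □

We now construct the rigid pair.

*Proof of Proposition 1.* Fix $r\ge2$, to be chosen later, and put $L=\lfloor m/(r+2)\rfloor$. We first define the coordinates of $a$ and $b$ as integer linear forms in a vector $s\in\mathbb R^r$.

*The strip.* Besides $a_{x_0}$, the vector $a$ has coordinates $f_k(i)$ for $1\le k\le L$ and $1\le i\le r$. Besides $b_{y_0}$, the vector $b$ has coordinates $g_k(i)$ for $1\le k<L$ and $0\le i\le r$. Read $f_k(0)$ and $f_k(r+1)$ as $a_{x_0}$, and $g_0(i)$ as $b_{y_0}$. Set $f_1=s$ and, for $1\le k<L$,
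$$\begin{aligned}
g_k(i)-g_{k-1}(i)&=f_k(i+1)-f_k(i),&&0\le i\le r,\\
f_{k+1}(i)-f_k(i)&=g_k(i-1)-g_k(i),&&1\le i\le r.
\end{aligned}\tag{2}$$
Each equation has the form of a tie, and together they determine all these coordinates from $s$.

Eliminating $g$ gives $f_{k+1}=(2I+J)f_k-f_{k-1}$, with the convention $f_0=f_1$. Here $J$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Its eigenvalues are $2-2\cos(\pi j/(r+1))$, for $1\le j\le r$. Define $\eta_j>0$ by
$$\cosh\eta_j=2-\cos\frac{\pi j}{r+1}.$$
Then $f_L=Ts$, where $T$ is a symmetric integer matrix with eigenvalues
$$\lambda_j=\frac{\cosh((L-\frac12)\eta_j)}{\cosh(\eta_j/2)},\qquad \tfrac12e^{(L-1)\eta_j}\le\lambda_j\le6^L. \tag{3}$$
For large $L$, Lemma 2 applies with $\rho=e^{\eta_1/2}$. Let $z_j$ and $M$ be as it provides.

*The closing ties.* We can append the sum $a_{x''}=a_x+a_{x'}$ to $a$ by also appending one coordinate $b_y$ to $b$ and using the ties
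$$a_{x_0}+b_y=a_{x'}+b_{y_0},\qquad a_{x''}+b_{y_0}=a_x+b_y .$$
By doubling and adding, at most $2\log z_j$ such steps produce a coordinate $z_js_{j+1}$. Doing this for every $j<r$ takes $o(L)$ steps. Now impose
$$f_L(j)=z_js_{j+1},\qquad 1\le j<r. \tag{4}$$
An equality between two coordinates of $a$ is also a tie. Equations (4) say that the first $r-1$ coordinates of $Ms$ vanish.

*The solution.* Let $s^*$ be the vector of cofactors of the last row of $M$. It spans the solutions of (4), and its coordinates have greatest common divisor one. Evaluate all our forms at $s^*$. The resulting pair is rigid, because the ties just listed already determine it up to scale. The vector $a$ contains $s^*$, so its coordinates have greatest common divisor one. As $M$ and $T$ have the same last row, $a$ also contains
$$f_L(r)=(Ms^*)_r=\det M\ge\tfrac12\det T .$$

Each vector has at most $(r+1)L+o(L)\le m$ coordinates. Pad both with zeros, which are tied to the distinguished zeros. By (3),
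$$\liminf_{m\to\infty}\frac1m\ln\max_x|a_x|\ \ge\ \frac1{r+2}\sum_{j=1}^r\eta_j .$$
As $r\to\infty$, the right side tends to the integral in Fact C. Choose $r$ so that it exceeds $\ln\gamma$. □

### 4.2. Degrees and coefficients

Rigidity constrains the orders of a network. It also constrains the powers of two in its leading coefficients, and one more value for each variable forces those powers to be large.

*Proof of Theorem 2.* Apply Proposition 1 with a base between $\gamma$ and $\gamma_0$. For large $m$, we obtain a rigid pair of length $m-1$ with
$$H=\max_x|a_x|\ge2\gamma^m .$$
The coordinates of $a$ have greatest common divisor one, so some coordinate $w=a_{x_1}$ is odd. Add new values $x_*$ and $y_*$, and use the following weights.

| Value | old $x$ | $x_*$ | old $y$ | $y_*$ |
|---|---|---|---|---|
| Weight | $\epsilon^{2a_x}$ | $\sqrt2\,\epsilon^w$ | $\epsilon^{2b_y}$ | $\sqrt2\,\epsilon^w$ |

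Let $\mathbb P$ be the distribution they specify.

*Statement 1.* A pair with exactly one new value has an odd exponent and coefficient $\sqrt2$. Every other pair has an even exponent and coefficient one, except for $(x_*,y_*)$, whose coefficient is two. So every layer is uniform, except that $(x_*,y_*)$ counts twice in its layer. This proves the first statement.

*Statement 2.* Take any network for $\mathbb P$. Subtract the order of $x_0$ from the orders of the old values of $X$, and do the same with $y_0$ for $Y$. By Lemma 1, the resulting vectors satisfy all ties of $(a,b)$. They therefore equal $\lambda(a,b)$ for some real $\lambda$.

The number $\lambda$ is an integer, because the coordinates of $a$ have greatest common divisor one. It is nonzero, because $(x_0,y_0)$ and $(x_1,y_0)$ lie in different layers. Two orders thus differ by at least $H$, and the degree is at least $H$.

*Statement 3.* Replacing $\epsilon$ by $\sqrt2\,\epsilon$ does not change $\mathbb P$. It changes the coefficients in the table to the rational numbers $2^{a_x}$, $2^{b_y}$ and $2^{(w+1)/2}$. Normalizing and clearing denominators gives a network with integer polynomials.

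Now take any such network. Its leading coefficients are rational. Let $\nu_x$ be the exponent of the prime $2$ in $c_x/c_{x_0}$, and let $\nu_y$ be its exponent in $c_y/c_{y_0}$. Pairs of old values in the same layer are equally likely. Hence, on the old values, $\nu$ satisfies all ties and equals $\mu(a,b)$ for an integer $\mu$.

The pairs $(x_*,y_0)$ and $(x_0,y_*)$ share a layer and are equally likely, so $\nu_{x_*}=\nu_{y_*}$. The pair $(x_*,y_*)$ shares a layer with $(x_1,y_0)$ and is twice as likely, so
$$2\nu_{x_*}=\mu w+1 .$$
Thus $\mu\ne0$, and $|\nu_x|\ge H$ for some $x$. Each of $c_x$ and $c_{x_0}$ is a ratio of two nonzero integer coefficients of the network. One of these four integers is therefore divisible by $2^{\lceil H/2\rceil}$. □

The third statement concerns integer coefficients written out in binary. If radicals are allowed and exponents are written in binary, the table above is a short description of the same distribution.

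### 4.3. Consequences for graphs and layer numbers

A single missing edge is enough to make the degree exponential in the number of values.

**Corollary 1.** *Let all $n$ variables of $G$ have $m$ values. If $G$ is complete, then $D(G)<m^n$. Otherwise, $D(G)\ge\gamma^m$ for every $\gamma\in(1,\gamma_0)$ and all sufficiently large $m$.*

*Proof.* On a complete graph, factorize the measure proportional to $\sum_i\epsilon^i\mathbb P_i$ by the chain rule. The resulting degree is less than the number of layers.

Otherwise, give two nonadjacent nodes $X,Y$ the tables of Theorem 2, ignoring their parents, and make all other tables uniform. In any network for this distribution, the other nodes have only orders zero, by Lemma 1. Fix their values. Then $\kappa$ is the sum of an order that depends on $x$ and an order that depends on $y$, and the proof of the second statement of Theorem 2 applies. □

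Condition (1) can be met for any kr-independent distribution by enlarging the possibility space. We can now bound the enlargement.

**Corollary 2.** *Every kr-independent distribution on $m\times m$ values is the joint full distribution of two fully independent variables on a space with at most $2D_m+1$ layers. For the distribution in Theorem 2, every space on which (1) holds has more than $\gamma^m$ layers.*

*Proof.* Take a network of degree at most $D_m$ and a pair with $\kappa=0$. For each integer $j\in[0,\max\kappa]$ missed by $\kappa$, add a point of weight $\epsilon^j$ on which $(X,Y)$ equals that pair. No pair changes its leading term, so the joint full distribution is unchanged. Now $\circ(x,y)=\kappa(x,y)$, and (1) holds.

For the lower bound, note that two pairs have equal layer numbers exactly when they share a layer of the joint full distribution. Under (1), the numbers $\circ(x)-\circ(x_0)$ and $\circ(y)-\circ(y_0)$ therefore satisfy the ties of $(a,b)$. As before, they form a nonzero integer multiple of $(a,b)$. □

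For layer independence, Example 1 gives a weaker exponential bound. Its sums are distinct, because each step creates sums larger than all earlier ones. The construction above then has only singleton layers, so it makes $X$ and $Y$ layer independent. The inequalities in Example 1 show that any space doing so has at least $F_{2m}$ layers.

## 5. Networks with many variables

When tables have bounded size, the leading term of $\log D(G)$ depends only on $n$ and $d$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $G$,*
$$\left|\log D(G)-\frac d2\log n\right|\le C\,d\log t .$$
*If $G$ has no edges and its $n\ge2$ variables have the same number of values, the right side can be replaced by $Cd$.*

For instance, a chain of $n$ binary variables has $d=2n-1$. Its worst-case degree is $n^n$ up to a factor $2^{O(n)}$, although there are at most $2^n$ layers.

The plan is to divide most parameters into groups that can be switched on and off independently. Fact B forces a large ratio within each group, and ties between groups multiply these ratios.

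Label one value of each variable $0$. We use networks in which all entries $(i,u,0)$ have order zero, and call the other $d$ entries *parameters*. A *block* is a set $B$ of parameters at distinct nodes such that:

- their parent configurations agree on common parents;
- no node of $B$ is a parent or grandparent of a node of $B$.

For $S\subseteq B$, define a point $\omega(B,S)$ as follows. The parents of nodes of $B$, and the nodes of $S$, take the values prescribed by the parameters. All other nodes take the value $0$.

Nodes with value $0$ contribute nothing to $\kappa$. The contributions of the parents do not depend on $S$, by the second condition. Hence
$$\kappa(\omega(B,S))=\kappa(\omega(B,\emptyset))+\sum_{p\in S}a_p. \tag{5}$$

Let $k$ be the largest number of parents, so that $2^{k+1}\le t$. The *support* of a parameter $p$ is the set of parameters that agree with $\omega(\{p\},\emptyset)$. It has at most $k$ members, all at parents of the node of $p$. If they all have order zero, then
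$$\kappa(\omega(\{p\},\{p\}))=a_p. \tag{6}$$

**Lemma 3.** *Every set $R$ of parameters contains a block of size at least $|R|/\sigma$, where $\sigma=3t^2$.*

*Proof.* Put $h=k+k^2$, and note that $h+1\le2^{k+1}\le t$. Choose a point of $\Omega$ uniformly. Independently, mark each node with probability $1/(h+1)$. Keep a parameter of $R$ if it agrees with the point, its node is marked, and no parent or grandparent of that node is marked.

The parameters kept form a block. Each is kept with probability at least
$$\frac1t\cdot\frac1{h+1}\left(1-\frac1{h+1}\right)^h\ge\frac1{3t^2},$$
so some outcome keeps at least $|R|/\sigma$ of them. □

*Proof of Theorem 3.* Theorem 1 gives the upper bounds. For the general lower bound, we may assume $n\ge t^{C_1}$ for a large absolute constant $C_1$; otherwise $D(G)\ge1$ suffices, with $C\ge C_1/2$. Since $d\ge n$ and $t\ge2$, we can then assume that $d$ is large and
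$$k\le\sigma\log d\le d^{1/10}.$$

*Choosing blocks.* Starting with all parameters, repeatedly remove a block given by Lemma 3 until at most $d/\log d$ parameters remain. We obtain disjoint blocks $B_1,\dots,B_\ell$. Each has at least $d^{9/10}$ members, so $\ell\le d^{1/10}$.

Let $R_j$ be the set from which $B_j$ was removed, and let $r$ be the number of parameters left at the end. Then
$$\begin{aligned}
\sum_j|B_j|\log|B_j|&\ge\sum_j|B_j|\log|R_j|-d\log\sigma\\
&\ge\log(d!/r!)-d\log\sigma\\
&\ge d\log d-O(d\log t),
\end{aligned}\tag{7}$$
where we used $\log r!\le r\log d\le d$.

*Choosing links.* In each block, independently, choose an ordered pair of distinct parameters $p_j,q_j$ uniformly at random. A parameter cannot lie in the support of a parameter of its own block. So the probability that some chosen parameter lies in the support of another is at most $(2\ell)^2k/d^{9/10}<1$. Fix a choice for which this does not happen.

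Let $F$ be the union of the supports of the chosen parameters. Then $|F|\le2d^{1/5}$, and $p_j,q_j\notin F$. Put $N_j=|B_j\setminus F|-1\ge1$. Replacing $|B_j|$ by $N_j$ lowers the left side of (7) by at most $(|F|+\ell)\log(ed)=O(d)$. Thus
$$\sum_jN_j\log N_j\ge d\log d-O(d\log t). \tag{8}$$

*Choosing orders.* For block $j$, take a matrix $A$ of size $N_j$ from Fact B. Let its inverse have the large entry at position $(v,v')$, with absolute value $K_j$. Consider the system
$$Aw=w_0e_{v'},$$
where $e_{v'}$ is a coordinate vector. After changing the signs of suitable columns of $A$, its solutions are the multiples of a nonnegative rational vector with $w_0=1$ and $w_v=K_j$. All coefficients of the system lie in $\{0,\pm1\}$.

Identify the $N_j+1$ unknowns with the orders of the parameters in $B_j\setminus F$, matching $w_0$ with $p_j$ and $w_v$ with $q_j$. Scale the solutions so that $a_{p_1}>0$ and $a_{p_{j+1}}=a_{q_j}$ for $j<\ell$. Give every other entry order zero. Multiply all orders by a common denominator, and use the weights $\epsilon^{a_p}$.

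*The lower bound.* Let $a'$ be the orders of any network that specifies the same full conditional probability. By Lemma 1, $a'$ vanishes on $F$ and on the entries $(i,u,0)$, and $a'_{p_1}\ge1$.

Each equation of each system equates two subset sums within a block. By (5), it says that two points have equal $\kappa$, so $a'$ satisfies it. Hence $a'_{q_j}=K_ja'_{p_j}$. By (6), the equations $a'_{p_{j+1}}=a'_{q_j}$ hold for the same reason. The degree is therefore at least $a'_{q_\ell}\ge\prod_jK_j$. Using Fact B and (8),
$$\log D(G)\ge\frac12\sum_jN_j\log N_j-c_0d\ge\frac d2\log n-O(d\log t).$$

Finally, suppose there are no edges and each variable has $m$ values. The parameters with a given nonzero value form a block of size $n$, and all supports are empty. Apply the last two steps directly to these $m-1$ blocks, with $N_j=n-1$. This gives $\log D(G)\ge(d/2)\log n-O(d)$ for all $m,n\ge2$. □

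## 6. Conclusion

We have bounded the cost of specifying a full conditional probability through an extended Bayesian network. Exponents cannot in general be taken from the layer numbers of the local or joint distributions. For two independent variables they may have to be exponential in the number of values, and integer coefficients may need exponentially many bits. For graphs with tables of bounded size, the worst-case degree is $n^{d/2}$ up to a factor $2^{O(d)}$. An elicitation method that keeps degrees small must therefore leave out some distributions that the graph can specify.

We have not determined the exact base for two variables, which lies between $3.2099\ldots$ and $3.375$. The lower bound relies on ties. For distributions whose layers are all singletons, we have only the base $2.618\ldots$ of Example 1.
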